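\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\textsf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\LARGE The Capacity of a Finite-Buffer Transmitter over Block Rayleigh Fading Channels without Feedback in the Low SNR Regime: Exact Results for Light Loads and for Large Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Queueing models of a fading link remove data from the buffer at the instantaneous capacity, which requires the transmitter to learn the channel gain. This paper studies what a finite buffer can achieve when the transmitter learns nothing. A constant rate stream is sent over an i.i.d.\ block Rayleigh fading channel known only to the receiver. The encoder may store any function of the past data that fits in its buffer. The receiver has no deadline, and must either decode each bit reliably or declare it lost. We determine the minimum loss probability over all such codes in the low SNR (signal-to-noise ratio) limit in three cases: for every buffer size when the traffic load $\theta$ is at most $1/2$; for a buffer of $K$ packets when $(1-\theta)K\geq\max\{4,\ln (3K)\}$; and for every load when the buffer exceeds a large absolute constant. In the first two cases the minimum equals $\frac{d}{d\theta}(\theta P_{ov})$, where $P_{ov}$ is the fraction of data that overflows the queue of an informed transmitter. In all three cases a random convolutional code is optimal, in the third after a fixed part of each packet has possibly been discarded. Consequently, with a buffer of $B$ mean block services, the largest deliverable fraction of the ergodic capacity at low SNR is $1-(\ln B+\ln\ln B+O(1))/(2B)$ as $B\to\infty$.
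\end{abstract}

\section{Introduction}

Consider a block fading channel with average SNR $\rho$ and a power gain $g$ of unit mean. When only the receiver has channel state information (CSI), its ergodic capacity is
\begin{equation}
C_e=\E\ln(1+\rho g),
\end{equation}
which is asymptotic to $\rho$ at low SNR. To approach $C_e$, a code spreads each bit over many blocks, and the transmitter has to remember the bit for as long. The service that the channel offers therefore depends on the size of the transmit buffer. This dependence has been approached from two sides.

\subsection{Physical layer evaluations: coding with limited span or memory}

When a codeword sees one fading block, the natural measure of service is the expected amount of reliably decoded data. It is maximized by the broadcast approach \cite{SS}. With several blocks the associated broadcast channel is no longer degraded, and converses become difficult; see \cite{WY} and the survey \cite{TSS}. For data that arrive block by block, Cocco, G\"und\"uz and Ibars \cite{CGI} compared several transmission schemes under a deadline, and Khisti and Draper \cite{KD} found the diversity-multiplexing tradeoff at high SNR.

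A constraint on the memory of the encoder leads to convolutional codes. Viterbi \cite{Vit} bounded their error exponent with respect to the constraint length. Sahai \cite{Sah} showed that the same exponent arises in fixed-delay communication with feedback, where it has a queueing interpretation. On erasure channels, Martinian's information debt \cite{Mar} describes the decoder by a queue, and it has led to exact error formulas for random linear streaming codes \cite{Su,Hua}. These works give exponents, or evaluate a given family of codes. We know of no earlier work that identifies the smallest loss probability of any code with a given nonzero buffer on a fading channel.

\subsection{Cross layer evaluations: queueing formulations}

Link layer models, such as effective capacity \cite{WN} and the formulation of Berry and Gallager \cite{BG}, let the channel serve the buffer at its instantaneous capacity. Following a question in \cite{BG}, Dong and Fan \cite{DF} studied the overflow of a finite buffer fed at a constant rate. They observed that the service of a Rayleigh block is exponential at low SNR, and used its lack of memory to obtain an explicit overflow probability for every buffer size.

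In these models the transmitter deletes exactly the data that have been received, so it needs CSI or acknowledgements. Without them it must decide what to forget without knowing what has arrived. It may also store parities instead of packets, superpose layers, or vary its rate and power over time. The overflow problem then becomes a problem of Shannon theory.

\subsection{Overview of this paper}

We take the channel and the traffic of \cite{DF}, remove all feedback, and optimize over all codes. Two difficulties arise.

\begin{enumerate}
\item[1)] Every sequence of gains defines a different receiver, and these receivers are not ordered. Each may decode a different subset of the bits.
\item[2)] The overflow of the informed transmitter is a lower bound on the loss, but it is too small by a factor that grows with the buffer size.
\end{enumerate}

We first show that the conditional entropy of the buffer content evolves like a queue. The loss of the code is at least the mean overflow of this queue plus the derivative of that mean with respect to the fading parameter. We then prove that the ordinary finite-buffer queue, fed at a suitable rate, minimizes this sum. The contributions are as follows; all concern the low SNR limit.

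\begin{enumerate}
\item[\textit{a)}] For loads $\theta\leq1/2$ with any buffer, and for higher loads under an explicit condition on the buffer, the minimum loss probability is $\frac{d}{d\theta}(\theta P_{ov})$.
\item[\textit{b)}] For every buffer above an absolute constant, the capacity is found exactly at every load, including loads above the ergodic capacity.
\item[\textit{c)}] At a fixed load below one, the absence of feedback multiplies the loss by a factor of the order of the buffer size. In saturation, the gap to the ergodic capacity is $(\ln B+\ln\ln B+O(1))/(2B)$.
\end{enumerate}

Section \ref{sec:2} gives the system model and the main theorem. Section \ref{sec:3} introduces two reference queues. Achievability is proved in Section \ref{sec:4} and the converse in Section \ref{sec:5}. Section \ref{sec:6} contains asymptotic and numerical results, and Section \ref{sec:7} concludes. Two longer proofs are in the appendices.

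\section{System Model}\label{sec:2}

Block $t$ consists of $n$ complex channel uses, with output
\begin{equation}
Y_t=\sqrt{g_t}\,X_t+N_t .
\end{equation}
The noise vectors $N_t$ are independent $\mathcal{CN}(0,I_n)$. The gains $g_t$ are independent exponential variables of mean one, known to the receiver only. Information is measured in \textit{units} of $n\rho$ nats, so that one unit is the mean service of a block at low SNR. In each block a packet $M_t$ of $\theta$ units of independent fair bits arrives. We call $\theta$ the \textit{traffic load}. Rounding to whole bits is negligible as $n\to\infty$ and is suppressed.

\begin{definition}
A \textit{code with buffer size $B\geq0$} over $T$ blocks has buffer states $Z_t$, each taking at most $e^{n\rho B}$ values, with $Z_0$ and $Z_T$ constant. Its encoder is a sequence of arbitrary maps
\begin{equation}
(Z_{t-1},M_t)\mapsto(X_t,Z_t),\qquad t=1,\dots,T,
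\end{equation}
with $\sum_t\E\|X_t\|^2\leq n\rho T$. Its decoder sees all outputs and gains, and for each bit either outputs a value or declares a loss. The \textit{goodput} is the expected number of units output, divided by $T$.
\end{definition}

The \textit{capacity} $C(\theta,B,\rho)$ is the largest limiting goodput of a sequence of codes in which $n\to\infty$ and the expected fraction of bits output with a wrong value tends to zero. The horizon $T$ may vary arbitrarily along the sequence. The \textit{minimum loss probability} is $1-C/\theta$.

For real $K\geq0$ and $r>0$, let
\begin{equation}\label{eq:w}
w_K(r)=\sum_{k=0}^{\lfloor K+1\rfloor}\frac{\big((k-K-1)r\big)^k}{k!}\,e^{(K+1-k)r}.
\end{equation}
Suppose that $\theta<1$ and that an informed transmitter, with a buffer of $K=B/\theta$ packets, is served $g_t$ units in block $t$. By Lemma \ref{lem:fin} below, the fraction of its data that overflows is
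\begin{equation}\label{eq:pov}
P_{ov}(\theta,K)=\frac1\theta\left(\theta-1+\frac1{w_K(\theta)}\right).
\end{equation}
This is the counterpart of the overflow formula of \cite{DF} when only the excess data, and not a whole packet, are rejected. Finally, define
\begin{equation}\label{eq:Lambda}
\Lambda(r,B)=\left.\frac{r\,w_K'(r)}{w_K(r)^2}\right|_{K=B/r},\qquad
\Lambda^*(\theta,B)=\max_{0<r\leq\min\{\theta,1\}}\Lambda(r,B),
\end{equation}
where the derivative is taken at fixed $K$. The function $\Lambda$ is continuous. Section \ref{sec:4} shows that $0\leq\Lambda(r,B)\leq r$, so $\Lambda^*$ is well defined and continuous too.

\begin{theorem}\label{th:main}
There is an absolute constant $B_0$ with the following property. Let $K=B/\theta$, and assume one of
\begin{enumerate}
\item[(i)] $\theta\leq1/2$;
\item[(ii)] $(1-\theta)K\geq\max\{4,\ln(3K)\}$;
\item[(iii)] $B>B_0$.
\end{enumerate}
Then $C(\theta,B,\rho)\leq\Lambda^*(\theta,B)$ for every $\rho>0$, and
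\begin{equation}
\lim_{\rho\to0}C(\theta,B,\rho)=\Lambda^*(\theta,B).
\end{equation}
In cases (i) and (ii) the maximum in (\ref{eq:Lambda}) is attained at $r=\theta$, and the minimum loss probability converges to
\begin{equation}\label{eq:ploss}
P_{loss}(\theta,K)=1-\frac{w_K'(\theta)}{w_K(\theta)^2}=\frac{d}{d\theta}\big[\theta P_{ov}(\theta,K)\big].
\end{equation}
\end{theorem}

\begin{remark}
Condition (ii) holds for $K\geq10$, $21$ and $51$ when $\theta=0.6$, $0.8$ and $0.9$, respectively. In contrast, the constant $B_0$ given by our proof is extremely large. Outside the three cases we prove only that $\Lambda^*$ is achievable.
\end{remark}

\section{Queueing Model Formulation}\label{sec:3}

Extend the gains to an i.i.d.\ sequence indexed by all integers. Fix a rate $r\in(0,1)$ and put
\begin{equation}
\delta=1-r,\qquad\mu=r/\delta,\qquad\beta=2/r .
\end{equation}
Let $\gamma$ be the positive root of $e^{\gamma r}=1+\gamma$. The inequalities $\frac{2\gamma}{2+\gamma}\leq\ln(1+\gamma)\leq\frac{\gamma}{\sqrt{1+\gamma}}$ give
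\begin{equation}\label{eq:gamma}
2\delta/r\leq\gamma\leq2\delta/r^2 .
\end{equation}

Let $\E_\lambda$ and $\Pr_\lambda$ refer to exponential gains of rate $\lambda$. For a function $f$ of the gains, write
\begin{equation}\label{eq:partial}
\partial[f]=\frac{d}{d\lambda}\E_\lambda f\,\Big|_{\lambda=1}=\sum_k\E\big[f\,(1-g_k)\big].
\end{equation}
Every $f$ to which we apply (\ref{eq:partial}) is bounded. It also agrees with a bounded function of $N$ consecutive gains outside an event of probability exponentially small in $N$, uniformly for $\lambda$ near one. This justifies the termwise differentiation. We omit the time index of stationary variables when convenient.

\subsection{The infinite-buffer queue}

Let $V_t=(V_{t-1}+r-g_t)^+$ be the stationary queue, and let $a_t\geq0$ be the time since it was last zero. The \textit{current busy period} is the possibly empty sequence $(g_{t-a_t+1},\dots,g_t)$. Put
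\begin{equation}\label{eq:J}
J_t=\sum_{i=t-a_t+1}^t(1-g_i)=V_t+\delta a_t\geq V_t/r ,
\end{equation}
where the inequality follows from $V_t\leq ra_t$. The distribution function $F$ of $V$ is that of the $M/D/1$ waiting time. The formulas of Erlang and of Pollaczek and Khinchine \cite{Asm} state that
\begin{equation}\label{eq:PK}
F(B+r)=\delta\,w_{B/r}(r),\qquad
{\Pr}_\lambda\{V\leq x\}=(1-\lambda r)\sum_{k\geq0}(\lambda r)^kF_k(x),
\end{equation}
where $F_k$ is the distribution function of a sum of $k$ independent uniform variables on $[0,r]$. Define
\begin{equation}
\psi(x)=\partial[\ind\{V>x\}],\qquad\mu(x)=\psi(x)/F(x).
\end{equation}

\begin{lemma}\label{lem:inf}
For $x\geq0$,
\begin{gather}
e^{-\gamma(x+r)}\leq1-F(x)\leq e^{-\gamma x},\label{eq:tail}\\
x\,(1-F(x))\leq\psi(x)\leq\beta(x+r)e^{-\gamma x},\label{eq:psi}\\
0\leq\mu(x)\leq\mu(0)=\mu .\label{eq:mu}
\end{gather}
\end{lemma}

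\begin{IEEEproof}
Let $\zeta$ be the first $k$ with $S_k=\sum_{i=1}^k(r-g_i)>x$. Then $1-F(x)=\Pr\{\zeta<\infty\}$, and
\begin{equation}\label{eq:psirep}
\psi(x)=\E\Big[\sum_{i=1}^{\zeta}(1-g_i);\ \zeta<\infty\Big]=\E[S_\zeta+\delta\zeta;\ \zeta<\infty].
\end{equation}
This gives the lower bound in (\ref{eq:psi}). Under $\Pr_{1+\gamma}$, the time $\zeta$ is finite, $x<S_\zeta\leq x+r$, and the likelihood ratio of $\Pr_1$ at time $\zeta$ is $e^{-\gamma S_\zeta}$. This proves (\ref{eq:tail}). Wald's identity gives
\[
\E_{1+\gamma}[S_\zeta+\delta\zeta]=\frac{\gamma}{r\gamma-\delta}\,\E_{1+\gamma}S_\zeta\leq\beta(x+r)
\]
by (\ref{eq:gamma}), which completes (\ref{eq:psi}). Finally, the series in (\ref{eq:PK}) is nondecreasing in $\lambda$ and equals one at $x=0$. This proves (\ref{eq:mu}).
\end{IEEEproof}

\subsection{The finite-buffer queue}

Let
\begin{equation}
\Wt_t=W_{t-1}+r-g_t,\qquad W_t=\min\{\Wt_t^+,B\},\qquad o_t^*=(\Wt_t-B)^+ .
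\end{equation}
A gain above $B+r$ empties this queue, so it has a unique stationary version. In that version $\Wt_t\leq V_t$, and $\Wt_t$ is nonincreasing in every gain. The variable $\Wt_t^+$ is a function of the current busy period of $V$.

For $q\in[0,B]$, let $\pi(q)$ be the probability that a random walk with steps $r-g_i$, started at $q$, leaves $[0,B]$ through the top. Let $\dot\pi(q)$ be the derivative of this probability in $\lambda$ at $\lambda=1$. Set $\pi=0$ below $0$, $\pi=1$ above $B$, and $\dot\pi=0$ outside $[0,B]$.

\begin{lemma}\label{lem:fin}
For $q,x\in[0,B]$,
\begin{gather}
1-\pi(q)=\frac{F(B-q)}{F(B+r)},\qquad\Pr\{\Wt>x\}=\pi(B-x),\label{eq:pi}\\
\dot\pi(q)\leq\psi(B-q),\qquad\dot\pi(q)\leq(1-\pi(q))\min\{\mu,\,q+r\},\label{eq:pidot}\\
\E o^*=r-1+\frac1{w_{B/r}(r)},\qquad\E o^*+\partial[o^*]=r-\Lambda(r,B).\label{eq:ostar}
\end{gather}
\end{lemma}

\begin{IEEEproof}
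The walk from $q$ never exceeds $B$ with probability $F(B-q)$. For this it must first leave through the bottom. Its undershoot $z$ is then exponential with mean one, and it afterwards stays below $B$ with probability $\E F(B+z)=F(B+r)$. This proves the first identity.

The event $\Wt_t\leq x$ means $W_{t-1}\leq x+g_t-r$. It is certain if the right side is at least $B$, and impossible if the right side is negative. Otherwise it means $\Wt_{t-1}\leq x+g_t-r$. Iterating proves the second identity.

With sums taken up to the exit time, Wald's identity gives
\begin{equation}\label{eq:wald}
\dot\pi(q)=\E\Big[\sum(1-g_i);\ \text{top}\Big]=\E\Big[\sum(g_i-1);\ \text{bottom}\Big].
\end{equation}
The middle term is at most $\psi(B-q)$ by (\ref{eq:psirep}). The last sum is at most $q+z-\delta$, which has conditional mean $q+r$. Moreover, (\ref{eq:pi}) gives $\dot\pi(q)/(1-\pi(q))=\mu(B-q)-\mu(B+r)\leq\mu$. This proves (\ref{eq:pidot}).

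By lack of memory, the mean unused service per block is $\Pr\{\Wt<0\}=\delta/F(B+r)$. Flow balance and (\ref{eq:PK}) now give $\E o^*$. By scaling,
\begin{equation}\label{eq:scale}
\lambda\E_\lambda o^*=\lambda r-1+1/w_{B/r}(\lambda r),
\end{equation}
and differentiation finishes the proof.
\end{IEEEproof}

\section{Goodput of a Random Convolutional Code}\label{sec:4}

\begin{proposition}\label{prop:ach}
For all $\theta>0$ and $B\geq0$, $\liminf_{\rho\to0}C(\theta,B,\rho)\geq\Lambda^*(\theta,B)$.
\end{proposition}

\begin{IEEEproof}
Fix $T$ and $r\leq\theta$ with $r<1$. The encoder keeps $r$ units of each packet and lays them along the positive axis. The buffer stores the newest $B$ units. In block $t$ the encoder therefore knows the data in the window
\[
I_t=(r(t-1)-B,\ rt]\cap(0,\infty).
\]
For each $t$ and each value of these data, draw an independent Gaussian codeword of power $\rho'=\rho(1-\rho)$, where $\rho<1$. Let $c_t=\rho^{-1}\ln(1+\rho'g_t)$. For a set $\cA$ of blocks, write $I(\cA)=\bigcup_{t\in\cA}I_t$. The receiver finds the almost surely unique minimizer $\cA(c)$ of
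\begin{equation}\label{eq:cut}
|I(\cA)|+\sum_{t\notin\cA}c_t ,
\end{equation}
and decodes the data in $I(\cA(c))$. It accepts a candidate whose information density exceeds $c_t-\epsilon$ units in every block of $\cA(c)$.

The true candidate passes with probability tending to one. A false candidate agrees with it on exactly the windows of some proper subset $\cA'$ of $\cA(c)$. There are at most $\exp\{n\rho(|I(\cA(c))|-|I(\cA')|)\}$ such candidates. Each passes with probability at most $\exp\{-n\rho\sum_{t\in\cA(c)\setminus\cA'}(c_t-\epsilon)\}$. Strict minimality in (\ref{eq:cut}) makes the error probability vanish when $n\to\infty$ and $\epsilon\to0$ slowly. Codewords of energy above $n\rho$ have vanishing probability and can be replaced by zero. Hence deterministic codes attain the goodput $\E|I(\cA(c))|/T$. As $\rho\to0$, this tends to $\E|I(\cA(g))|/T$.

To evaluate it, run the finite-buffer queue from empty, serving and discarding the oldest data first. The data served in block $t$ lie in $I_t$. So the total amount served is at most (\ref{eq:cut}), with $c=g$, for every $\cA$.

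Now let $\cA$ consist of the blocks $t$ such that the first exit of $\Wt$ from $[0,B]$ during $[t,T]$ exists and is through the bottom. Every other block uses all its service. A maximal run of $\cA$ begins at time $1$ or with a full buffer. It contains no overflow and ends with an empty buffer. It therefore serves all the data in its windows. Thus the total amount served equals the minimum of (\ref{eq:cut}).

It follows from (\ref{eq:scale}) that, for $\lambda$ near one,
\[
\frac1T\,\E\min_{\cA}\Big\{\lambda|I(\cA)|+\sum_{t\notin\cA}g_t\Big\}\longrightarrow1-\frac1{w_{B/r}(\lambda r)}\qquad(T\to\infty).
\]
The left side is concave in $\lambda$, with derivative $\E|I(\cA(g))|/T\in[0,r]$ at $\lambda=1$. The limit is differentiable, so these derivatives converge to $\Lambda(r,B)$. Optimizing over $r$ completes the proof.
\end{IEEEproof}

\section{Loss Analysis of Arbitrary Codes}\label{sec:5}

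\subsection{The entropy queue of a code}

Fix a code. For given values of the gains, define in units
\begin{equation}
Q_t=H(Z_t|Y^t),\qquad o_t=H(Z_{t-1},M_t|Z_t,Y^t),\qquad\iota_t=I(X_t;Y_t|Y^{t-1}).
\end{equation}
These are functions of $g_1,\dots,g_t$. Expanding $H(Z_{t-1},M_t|Y^t)$ in two ways gives
\begin{equation}\label{eq:balance}
Q_t+o_t=Q_{t-1}+\theta-\iota_t,\qquad0\leq Q_t\leq B,\qquad Q_0=Q_T=0 .
\end{equation}
Let $e_t=\E\|X_t\|^2/(n\rho)$. The input does not depend on the gains, which has two consequences. First,
\begin{equation}\label{eq:power}
\iota_t\leq e_tg_t,\qquad\sum_te_t\leq T .
\end{equation}
Second, $o_t$ is nonincreasing in each gain, because lowering a gain degrades the output. Also $0\leq o_t\leq B+\theta$.

Summing (\ref{eq:balance}) shows that the equivocation $H(g)=H(M^T|Y^T)$, in units, equals $\sum_to_t$. Put $h(s)=\E H(sg)/T$. Then
\begin{equation}\label{eq:h}
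h(1)-h'(1)=\frac1T\sum_{t=1}^T\big(\E o_t+\partial[o_t]\big).
\end{equation}

\begin{lemma}\label{lem:dec}
Fix $s>1$. Along any sequence of codes with a vanishing fraction of wrong bits, the goodput $G$ satisfies
\begin{equation}
\theta-G\geq\frac{s\,h(s)-h(s^2)}{s-1}-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:dec}. The argument rests on the convexity of the equivocation in the SNR \cite{GSV}, and is in the spirit of the area theorems of coding theory \cite{MMU}.
\end{IEEEproof}

\subsection{Monotonicity given the queue length}

We use the following theorem of Efron \cite{Efr}. If $\xi_1,\xi_2$ are independent with log-concave densities, and $f$ is nonincreasing in each argument, then $\E[f(\xi_1,\xi_2)|\xi_1+\xi_2=s]$ is nonincreasing in $s$.

\begin{lemma}\label{lem:mono}
Let $f$ be a bounded nonincreasing function of finitely many of $g_t,g_{t-1},\dots$. For $u\geq0$,
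\begin{equation}\label{eq:core}
\partial[f\ind\{V_t\leq u\}]\geq-\mu(u)\,\E[f\ind\{V_t\leq u\}].
\end{equation}
For every bounded function $\phi\geq0$ of the current busy period,
\begin{equation}\label{eq:palm}
\partial[f\phi]\geq\E[f\phi\,(J_t-\mu)],
\end{equation}
with equality if $f$ is constant.
\end{lemma}

\begin{IEEEproof}
Let $G_k$ be the sum of the $k$ most recent gains, and let $\Gamma_N=\{G_k\geq kr-u\text{ for all }k\leq N\}$. We claim that, given $\Gamma_N$, the sum $G_N$ has a log-concave density, and that $\E[f|G_N=s,\Gamma_N]$ is nonincreasing in $s$ for every bounded nonincreasing function $f$ of these $N$ gains.

This is clear for $N=1$. Given $\Gamma_{N-1}$, the $N$-th gain is independent of the others. By induction, averaging $f$ given this gain and $G_{N-1}$ produces a function that is nonincreasing in both. Efron's theorem applies to it. Convolution preserves log-concavity, and the last constraint only restricts $G_N$ to a half-line. This proves the claim.

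Consequently $f$ and $G_N$ have nonpositive covariance given $\Gamma_N$, for all large $N$. Equivalently, $\E_\lambda[f|\Gamma_N]$ has a nonnegative derivative at $\lambda=1$. Letting $N\to\infty$ gives (\ref{eq:core}), with equality for constant $f$.

The current busy period equals $(x_1,\dots,x_a)$ precisely when these are the last $a$ gains, all partial sums $\sum_{i\leq j}(r-x_i)$ are positive, and $V_{t-a}=0$. Integrating over such $x$, we obtain
\[
\E_\lambda[f\phi]=\sum_{a\geq0}\int\phi(x)\,\lambda^ae^{-\lambda\sum_ix_i}\,\E_\lambda\big[f(\cdot,x)\ind\{V_{t-a}=0\}\big]\,dx .
\]
At $\lambda=1$, the logarithmic derivative of the density is $a-\sum_ix_i=J_t$. Applying (\ref{eq:core}) with $u=0$ to the last factor proves (\ref{eq:palm}).
\end{IEEEproof}

\subsection{A Lagrange multiplier for the entropy queue}

We now build a multiplier for (\ref{eq:balance}) from the reference queues. Let $\mathcal F_t$ be generated by the gains up to time $t$, and define the stationary processes
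\begin{equation}\label{eq:y}
A_t=1-\mu+J_t,\qquad y_t=\pi(\Wt_t)A_t+\dot\pi(\Wt_t),\qquad d_t=\E[y_{t+1}|\mathcal F_t]-y_t .
\end{equation}
Let $\nu\geq t$ be the first time at which $\Wt_\nu\notin[0,B]$. If $\Wt_\nu>B$, then $V$ stays positive on $[t,\nu]$ almost surely, so $J_\nu=J_t+\sum_{t<i\leq\nu}(1-g_i)$. Hence (\ref{eq:wald}) gives
\begin{equation}\label{eq:yrep}
y_t=\E\big[A_\nu\ind\{\Wt_\nu>B\}\,\big|\,\mathcal F_t\big].
\end{equation}

\begin{lemma}\label{lem:y}
Assume that $r\leq1/2$ or $\delta B/r\geq2$. The following hold almost surely.
\begin{enumerate}
\item[1)] $y_t\geq0$. Moreover, $y_t\leq A_t$ whenever $r\leq1/2$ or $J_t\geq2/\delta$.
\item[2)] $q\,d_t\geq W_td_t$ for every $q\in[0,B]$.
\item[3)] If $r\geq1/2$ and $V_t\leq v\leq B-1/\gamma$, then
\begin{equation}\label{eq:ybound}
y_t\leq e^{-\gamma(B-v)}\big[J_t+\beta(B-v+r)\big].
\end{equation}
\end{enumerate}
Furthermore,
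\begin{equation}\label{eq:value}
r\,\E y_t-\E[y_tg_t]+\E[W_td_t]=r-\Lambda(r,B).
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $J_t\geq2/\delta$, then $A_t\geq\mu$. If $r\leq1/2$, then $A_t\geq J_t\geq0$, and $J_t\geq V_t+\delta\geq V_t+r$ when $V_t>0$. In either situation $A_t\geq0$, and (\ref{eq:pidot}) gives
\begin{equation}\label{eq:conv}
\pi(q)A_t+\dot\pi(q)\leq A_t\qquad\text{if }V_t>0\text{ and }0\leq q\leq\min\{V_t,B\}.
\end{equation}
This proves the upper bound in 1). By (\ref{eq:J}) and the assumption, one of the two situations holds at every time when $\Wt>B$. So (\ref{eq:yrep}) gives $y_t\geq0$.

If $\Wt_t\in[0,B]$, then $d_t=0$ by (\ref{eq:yrep}). If $\Wt_t<0$, then $y_t=0$, so $d_t\geq0$, while $W_t=0$. If $\Wt_t>B$, then $d_t=\pi(B)A_t+\dot\pi(B)-A_t\leq0$ by (\ref{eq:conv}), while $W_t=B$. This proves 2).

For 3), we have $A_t\leq J_t$ and $\Wt_t\leq v$. Now use $\pi(q)\leq1-F(B-q)$, the bounds (\ref{eq:tail}), (\ref{eq:psi}) and (\ref{eq:pidot}), and the fact that $(x+r)e^{-\gamma x}$ decreases for $x\geq1/\gamma$.

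Finally, $y_t$ vanishes whenever service is unused, so $y_to_t^*=y_t(r-g_t+W_{t-1}-W_t)$. By stationarity, the left side of (\ref{eq:value}) is $\E[y_to_t^*]=\E[A_to_t^*]$. By the equality case of (\ref{eq:palm}), this is $\E o^*+\partial[o^*]$. Now apply (\ref{eq:ostar}).
\end{IEEEproof}

The next inequality is the main step of the converse.

\begin{proposition}\label{prop:key}
There is an absolute constant $L_0\geq2$ with the following property. Let $K=B/r$, and assume one of
\begin{enumerate}
\item[(a)] $r\leq1/2$;
\item[(b)] $r>1/2$ and $\delta K\geq\max\{4,\ln(3K)\}$;
\item[(c)] $r\geq1/2$, $\delta B\geq L_0$ and $\E y\leq1$.
\end{enumerate}
Then every bounded nonincreasing function $f\geq0$ of finitely many of $g_t,g_{t-1},\dots$ satisfies
\begin{equation}\label{eq:key}
\E f+\partial[f]\geq\E[fy_t].
\end{equation}
\end{proposition}

\begin{IEEEproof}
In case (a), (\ref{eq:palm}) with $\phi=1$ bounds the left side below by $\E[fA_t]$, and $A_t\geq y_t$.

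In case (b), put $\epsilon=e^{-\delta K}$, so that $e^{-\gamma B/2}\leq\epsilon$. Split
\[
1=(1-\epsilon)\ind\{V\leq B/2\}+\phi .
\]
Apply (\ref{eq:core}) to the first part and (\ref{eq:palm}) to the second. Lemma \ref{lem:inf} gives $(1-\epsilon)\mu(B/2)\leq\psi(B/2)\leq(K+2)\epsilon$. Therefore
\[
\E f+\partial[f]\geq\E[fA;\ V>B/2]+\E\big[f\big(1-(K+2)\epsilon+\epsilon(J-\mu)\big);\ V\leq B/2\big].
\]
On the first event $J\geq K/2\geq2/\delta$, so $A\geq y$. On the second event $y\leq\epsilon(J+K+2)$ by (\ref{eq:ybound}). It remains to check that $\epsilon(2K+4+\mu)\leq1$. This holds because $\mu\leq K/4$, $K\geq8$ and $\epsilon\leq1/(3K)$.

Case (c) is proved in Appendix \ref{app:key}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}

Suppose that $r$ satisfies one of the hypotheses of Proposition \ref{prop:key}. Apply (\ref{eq:key}) to each $o_t$, substitute (\ref{eq:balance}), and sum by parts. This gives
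\[
\sum_{t=1}^T\big(\E o_t+\partial[o_t]\big)\geq\sum_{t=1}^T\E[y_t(\theta-\iota_t)]+\sum_{t=1}^T\E[Q_td_t].
\]
By (\ref{eq:power}), (\ref{eq:h}) and Lemma \ref{lem:y}, we obtain
\begin{equation}\label{eq:dual}
h(1)-h'(1)\geq(\theta-r)\,\E y+r-\Lambda(r,B).
\end{equation}
The right side equals $\theta-\Lambda(r,B)$ if $r=\theta$ or if $\E y=1$. In cases (i) and (ii) we take $r=\theta$.

For case (iii) we may assume $\theta>1/2$. We first bound the probability of an exit through the top. By (\ref{eq:tail}) and (\ref{eq:pi}),
\[
\pi(q)\geq F(B+r)-F(B-q)\geq e^{-\gamma(B+r)}(e^{\gamma q}-1),\qquad0\leq q\leq B.
\]
Using this bound twice gives
\begin{equation}\label{eq:top}
\Pr\{\Wt_\nu>B\}=\E\pi(\Wt)\geq e^{-\gamma(B+r)}\int_0^B\gamma e^{\gamma x}\pi(B-x)\,dx\geq(\gamma B-1)\,e^{-\gamma(B+2r)}.
\end{equation}
At such an exit $A_\nu\geq B-\mu$. So at $r=1-L_0/B$, the mean $\E y$ tends to infinity with $B$. Choose $B_0>2L_0$ so that it exceeds one for $B>B_0$. At $r=1/2$ we have $\E y\leq1$, by (\ref{eq:key}) with $f=1$.

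The mean $\E y$ is continuous in $r$. Indeed, at any given $r$, the time $\nu$, the side of exit and the age $a_\nu$ are almost surely locally constant in $r$, and $A_\nu$ has locally bounded second moments. Hence there is a smallest $r_B\in[1/2,1-L_0/B]$ with $\E y=1$. Take $r=\min\{\theta,r_B\}$. Hypothesis (c) holds, and the right side of (\ref{eq:dual}) is again $\theta-\Lambda(r,B)$.

Multiplying the gains by $x$ is equivalent to multiplying $\rho$ by $x$. This changes $(\theta,B)$ into $(\theta/x,B/x)$, and preserves each of (i), (ii) and (iii) for $x$ slightly above one. Let $r(x)$ be the rate chosen above for these parameters. In the original units, we have shown that
\[
h(x)-xh'(x)\geq\theta-x\,\Lambda\big(r(x),B/x\big).
\]
Moreover,
\[
\frac{s\,h(s)-h(s^2)}{s-1}=\frac{s^2}{s-1}\int_s^{s^2}\big(h(x)-xh'(x)\big)\frac{dx}{x^2}
\]
is an average of $h(x)-xh'(x)$ over $[s,s^2]$. Apply Lemma \ref{lem:dec} and let $s\downarrow1$. We obtain
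\begin{equation}\label{eq:final}
C(\theta,B,\rho)\leq\limsup_{x\downarrow1}\Lambda\big(r(x),B/x\big)\leq\Lambda^*(\theta,B).
\end{equation}
In cases (i) and (ii) the middle term is $\Lambda(\theta,B)$. Together with Proposition \ref{prop:ach}, this proves the theorem. \hfill$\blacksquare$

\section{Asymptotic and Numerical Results}\label{sec:6}

\begin{corollary}
For fixed $\theta<1$ and all large $K$, the ratio $P_{loss}(\theta,K)/P_{ov}(\theta,K)$ lies between two positive constant multiples of $K$. For $\theta\geq1$ and $B\to\infty$,
\begin{equation}\label{eq:sat}
\lim_{\rho\to0}C(\theta,B,\rho)=1-\frac{\ln B+\ln\ln B+O(1)}{2B}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Evaluate $F$ and $\psi$ at $B+r$. By (\ref{eq:PK}) and (\ref{eq:scale}),
\[
\E o^*=\frac{\delta(1-F)}{F},\qquad r-\Lambda(r,B)=\E o^*\left(\frac{\psi}{F(1-F)}-\mu\right).
\]
With $r=\theta$, Lemma \ref{lem:inf} gives the first statement. The same lemma shows that, for $r\geq1/2$ and $\delta B\geq2$, the difference $r-\Lambda$ lies between two absolute positive multiples of $\delta Be^{-\gamma B}$.

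For $\theta\geq1$ and $B>B_0$, inequality (\ref{eq:final}) and Proposition \ref{prop:ach} show that the maximum defining $\Lambda^*$ is attained in this range of $r$. If $\delta>B^{-1/2}$, then $1-\Lambda>B^{-1/2}$. Otherwise, put $z=2\delta B\geq4$. Then $\gamma B=z+O(1)$, and
\[
2B(1-\Lambda)=z+c\,Bze^{-z},
\]
where $c$ stays between two positive constants. At $z_0=\ln B+\ln\ln B$ the right side is $z_0+O(1)$. For $z\geq z_0$ it is at least $z_0$. For $\frac12\ln B\leq z\leq z_0$ it is at least $z+\frac c2e^{z_0-z}\geq z_0-O(1)$. For smaller $z$ it is at least $c\sqrt B$. This proves (\ref{eq:sat}).
\end{IEEEproof}

Thus the exponential decay of the overflow probability observed in \cite{DF} survives the removal of feedback, with the same exponent. Table \ref{tab:1} evaluates (\ref{eq:pov}) and (\ref{eq:ploss}) at $\theta=1/2$, where Theorem \ref{th:main} covers every buffer size.

\begin{table}[h]
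\centering
\caption{Loss at load $\theta=1/2$ in the low SNR limit}\label{tab:1}
\begin{tabular}{lcccc}
\hline
Buffer size $K$ (packets) & 0 & 1 & 2 & 3\\
\hline
Informed transmitter, $P_{ov}$ & 0.213 & 0.0560 & 0.0155 & 0.00436\\
Best code without feedback, $P_{loss}$ & 0.393 & 0.174 & 0.0713 & 0.0271\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:7}

The finite-buffer queue of a low SNR Rayleigh channel was introduced to describe a transmitter that follows the channel gain. In the ranges of Theorem \ref{th:main}, it also determines the Shannon limit of a transmitter that knows nothing about the gain. In those ranges, no use of stored parities, superposed layers or time-varying power improves on a shift register with random codewords. We expect the formula $\Lambda^*$ to hold also for small buffers under heavy load, but have not proved this. The exact capacity at a fixed positive SNR remains open as well.

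\appendices

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

The set of decoded bits may depend on the noise. We first replace it by side information that depends only on the message.

Fix the gains $g$, and let $M=(b_1,\dots,b_L)$ list all the bits. Let $\epsilon(g)$ and $\ell(g)$ be the expected fractions of wrong and of lost bits. Write $Y(x)$ for the output at gains $xg$. We can generate $Y(1)$ by adding independent noise of variance $1-1/s$ to $Y(s)/\sqrt s$. Let $p_i^b$ be the conditional probability, given $Y(s)$, that the decoder outputs the value $b$ for bit $i$. Put $p_i=p_i^0+p_i^1$.

Let $\Phi$ be the standard normal distribution function. For $m>0$, let $z_i$ be $-\Phi^{-1}(p_i)$ clipped to $[m,2m]$. By the Neyman--Pearson lemma, shifting a standard Gaussian vector by $v$ changes $\Phi^{-1}$ of the probability of any set by at most $\|v\|$. Given $M$, the variable $z_i$ is therefore a $(s-1)^{-1/2}$-Lipschitz function of the standardized real noise in $Y(s)$. With $\bar z_i=\E[z_i|M]$, the Gaussian Poincar\'e inequality gives $\E|z_i-\bar z_i|\leq(s-1)^{-1/2}$. Averaging over thresholds, we find $\tau\in(m,2m)$ with
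\[
\frac1L\sum_i\Pr\big\{\ind\{z_i<\tau\}\neq\ind\{\bar z_i<\tau\}\big\}\leq\frac1{m\sqrt{s-1}} .
\]

Define a function $S=(S_1,\dots,S_L)$ of the message by $S_i=b_i$ if $\bar z_i<\tau$, and $S_i=*$ otherwise. From $Y(s)$, guess $*$ if $z_i\geq\tau$, and otherwise guess the value $b$ with the larger $p_i^b$. If the two indicators agree and the guess is wrong, then $p_i^{1-b_i}\geq\Phi(-2m)/2$. By Markov's inequality, the expected fraction of wrong guesses is at most
\[
\eta=\frac1{m\sqrt{s-1}}+\frac{2\epsilon(g)}{\Phi(-2m)} .
\]
When $z_i\geq\tau$, bit $i$ is output with conditional probability at most $\Phi(-m)$. So the expected fraction of symbols $*$ in $S$ is at most $\ell(g)+\eta+\Phi(-m)$.

Let $m\to\infty$ slowly as $\epsilon(g)\to0$. Fano's inequality for each symbol, and counting the messages consistent with $S$, give in units
\begin{equation}\label{eq:fano}
H(S|Y(s))\leq T\,o(1),\qquad H(M|S)\leq T\big(\theta\ell(g)+o(1)\big).
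\end{equation}
Here $o(1)$ is a bounded function of $\epsilon(g)$ that tends to zero with it, and depends otherwise only on $s$ and $\theta$.

The function $\varphi(x)=H(M|S,Y(x))$ is convex. Indeed, its derivative is a negative multiple of a minimum mean-square error, which is nonincreasing in $x$ \cite{GSV}. Comparing slopes on $[0,s]$ and $[s,s^2]$ gives
\[
H(M|S)=\varphi(0)\geq\frac{s\varphi(s)-\varphi(s^2)}{s-1}.
\]
Now $\varphi(s)\geq H(sg)-H(S|Y(s))$ and $\varphi(s^2)\leq H(s^2g)$. Insert (\ref{eq:fano}), divide by $T$, and average over $g$. Since $\E\epsilon(g)\to0$ and $\theta\,\E\ell(g)=\theta-G$, the lemma follows. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:key} in Case (c)}\label{app:key}

Here $o(1)$ tends to zero as $\delta B\to\infty$, uniformly over $r\geq1/2$ with $\E y\leq1$. The constants in $O(\cdot)$ are absolute. Note that $2\delta\leq\gamma\leq8\delta$, $\beta\leq4$ and $\mu\leq1/\delta$.

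By integration over level sets, it is enough to treat $f=\ind_D$, where $D$ is a decreasing event depending on finitely many gains. Let $U$ be its complement.

We use a known inequality from the theory of increasing failure rate averages \cite{BP}. For an increasing event $E$ of probability $p$,
\begin{equation}\label{eq:iso}
\partial[\ind_E]\leq p\ln p .
\end{equation}
For completeness, let $\lambda\geq1$. A nonnegative nondecreasing function $k$ of one gain is a mixture of indicators of half-lines. Minkowski's inequality therefore gives $(\E_\lambda k^\lambda)^{1/\lambda}\leq\E k$. Applying this one coordinate at a time gives $\Pr_\lambda(E)\leq p^\lambda$, and (\ref{eq:iso}) follows by differentiation. The events used below are almost sure limits of increasing events in finitely many gains, so the bound applies to them.

\subsection{The case $\Pr(U)\leq1/e$}

The event $E=U\cap\{\Wt_\nu<0\}$ is increasing in the past and future gains. Its probability $p$ is at most $1/e$. For every $\lambda$ near one,
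\[
{\Pr}_\lambda(U)={\Pr}_\lambda(E)+\E_\lambda[\ind_U\pi_\lambda(\Wt)],
\]
where $\pi_\lambda$ is the exit probability at rate $\lambda$. Apply (\ref{eq:palm}) to the nonincreasing function $-\ind_U$, with $\phi=\pi(\Wt)$. Together with (\ref{eq:y}) and (\ref{eq:iso}), this yields
\[
\Pr(U)+\partial[\ind_U]\leq p(1+\ln p)+\E[\ind_Uy]\leq\E[\ind_Uy].
\]
Consequently $\Pr(D)+\partial[\ind_D]\geq1-\E[\ind_Uy]\geq\E[\ind_Dy]$, as required. From now on, assume $\Pr(U)>1/e$.

\subsection{A consequence of $\E y\leq1$}

Put $\Theta=\gamma B^2e^{-\gamma B}$. We show that
\begin{equation}\label{eq:Theta}
\tfrac12\beta(1+\beta)\,\Theta\leq\frac3{1.99}+o(1),\qquad Be^{-\gamma B}=o(1).
\end{equation}
The second statement follows from the first, since $\gamma B\to\infty$. If $\delta\geq B^{-1/2}$, then $\Theta=o(1)$. So assume $\delta<B^{-1/2}$. Then $\beta=2+o(1)$ and $\gamma B=2\delta B+O(1)$.

An overflow usually requires a long busy period. To see this, let $\eta=2.01\delta$ and $\kappa=0.01005\delta^2$. Then
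\[
\ln\E e^{\eta(r-g)}\leq-\eta\delta+\eta^2/2=\kappa .
\]
Let $\xi_-$ and $\xi_+$ be the suprema of the partial sums of $\eta(r-g_i)-\kappa$, taken backward from $t$ and forward from $t+1$, empty sums included. They are independent. By the supermartingale inequality, $\Pr\{\xi_\pm>x\}\leq e^{-x}$.

Suppose that $\Wt_\nu>B$ and $\delta a_\nu\leq0.99B$. The busy period at time $\nu$ contains $t$, and $V_\nu>B$. Hence
\[
\xi_-+\xi_+>\eta B-0.99\kappa B/\delta\geq x_0,\qquad x_0=2.00005\,\delta B .
\]
This has probability at most $(1+x_0)e^{-x_0}=o(1)\,\gamma Be^{-\gamma B}$. On the rest of the event $\{\Wt_\nu>B\}$ we have $A_\nu\geq1.99B-\mu$. By (\ref{eq:yrep}) and (\ref{eq:top}),
\[
1\geq\E y\geq(1.99-o(1))\,\Theta ,
\]
which proves (\ref{eq:Theta}).

\subsection{A partition of unity}

Let $u_1=B-200/\delta$ and $u_2=B-100/\delta$. We write $1=\chi_1(v)+\chi_2(v)+\omega(v)$ for $v\geq0$. The function $\chi_1$ equals $0.95$ on $[0,u_1]$, decreases linearly to zero on $[u_1,u_2]$, and vanishes afterwards. For $v>u_1$, put $\chi_2=0$. For $v\leq u_1$, put
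\begin{equation}
\omega(v)=1.01\,e^{-\gamma(B-v)}\left(1+\frac{\beta(B-v)}{v+1/\delta}\right),\qquad\chi_2=0.05-\omega .
\end{equation}
On $[0,u_1]$ the logarithmic derivative of $\omega$ lies between $\gamma-\delta-3/B>0$ and $\gamma$. Also $\omega(u_1)<0.05$ when $\delta B$ is large. So $\chi_2$ is nonnegative and nonincreasing. We bound the three parts of $\partial[\ind_D]$ separately.

\textit{The part $\omega$.} By (\ref{eq:palm}),
\begin{equation}\label{eq:p1}
\partial[\ind_D\,\omega(V)]\geq\E[\ind_D\,\omega(V)(J-\mu)].
\end{equation}

\textit{The part $\chi_2$.} This function is a mixture of the indicators $\ind\{v\leq u\}$ with $u\leq u_1$. By (\ref{eq:core}),
\begin{equation}\label{eq:p2}
\partial[\ind_D\chi_2(V)]\geq-\sigma\Pr\{D,\ V\leq u_1\},\qquad
\sigma=\int_0^{u_1}\mu(u)\omega'(u)\,du+\chi_2(u_1)\mu(u_1).
\end{equation}
By Lemma \ref{lem:inf}, the last term is $O(Be^{-\gamma B})$. The integral over $u<1000/\delta$ is at most $\mu\,\omega(1000/\delta)=O(Be^{-\gamma B})$. For larger $u$ we have $F(u)\geq1-e^{-2000}$, and therefore
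\[
\mu(u)\omega'(u)\leq1.011\,\beta\gamma e^{-\gamma B}\big(u+1/\delta+\beta(B-u)\big).
\]
Integration and (\ref{eq:Theta}) give
\begin{equation}\label{eq:sigma}
\sigma\leq1.011\cdot\frac3{1.99}+o(1)<1.53 .
\end{equation}

\textit{The part $\chi_1$.} Put $k=\ind_D\chi_1(V)$. We claim that
\begin{equation}\label{eq:p3}
\partial[k]\geq0.57\,\E k-0.02\,\E[\ind_DJ;\ u_1<V<u_2].
\end{equation}

First let $1/e<\Pr(U)\leq0.6$. For $u\in[u_1,u_2]$, both $\psi(u)$ and $1-F(u)$ are $o(1)$. Apply (\ref{eq:iso}) to the increasing event $U\cap\{V\leq u\}$. This gives
\[
\partial[\ind_D\ind\{V\leq u\}]=-\psi(u)-\partial[\ind_U\ind\{V\leq u\}]\geq\Pr(U)\ln\frac1{\Pr(U)}-o(1).
\]
The ratio $p\ln(1/p)/(1-p)$ increases with $p$ and exceeds $0.58$ at $p=1/e$. Since $\Pr(D)\geq0.4$, the right side is at least $0.57\Pr(D)$. Integrating against $-d\chi_1(u)$ proves (\ref{eq:p3}).

Next let $\Pr(U)>0.6$. Let $k^{(i)}$ be $k$ with the gain $g_i$ independently resampled. The martingale decomposition of $k$, and the fact that $k=0$ on $U$, give
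\begin{equation}\label{eq:ES}
\Pr(U)\,\E k\leq\tfrac12\E|k-\E k|\leq\tfrac12\sum_i\E|k-k^{(i)}| .
\end{equation}
Fix all gains except $g_i=x$. As functions of $x$, the factor $\ind_D$ is nonincreasing, while $\chi_1(V)$ is Lipschitz and nondecreasing. Hence $|dk|=-dk+2\cdot\ind_D\,d\chi_1(V)$. With expectations over $g_i$ and its copy,
\begin{align*}
\tfrac12\E|k-k^{(i)}|&\leq\int e^{-x}(1-e^{-x})\,|dk|\leq\int xe^{-x}\,|dk|\\
&=\E[k(1-g_i)]+2\,\E\big[\ind_D\,|\chi_1'(V)|\,g_i\ind\{i>t-a_t\}\big].
\end{align*}
Average over the other gains and sum over $i\leq t$. The gains in the current busy period add up to at most $a_t\leq J/\delta$, and $|\chi_1'|\leq\delta/100$. So (\ref{eq:ES}) again proves (\ref{eq:p3}).

\subsection{Comparison with $y$}

Adding (\ref{eq:p1}), (\ref{eq:p2}) and (\ref{eq:p3}), and using (\ref{eq:sigma}), gives $\Pr(D)+\partial[\ind_D]\geq\E[\ind_DR]$, where
\[
R=1+0.57\chi_1(V)-1.53\cdot\ind\{V\leq u_1\}-0.02J\,\ind\{u_1<V<u_2\}+\omega(V)(J-\mu).
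\]
It remains to show that $R\geq y$ when $\delta B$ is large. Write $v=V$, and recall that $J\geq v$.

If $v\geq u_2$, then $R=A$ and $J\geq2/\delta$. So $R\geq y$ by Lemma \ref{lem:y}.

If $u_1<v<u_2$, then $\omega\geq0.05$ and $1/\delta=o(1)J$. Hence $R\geq0.02J$. On the other hand, (\ref{eq:ybound}) gives $y\leq e^{-200}(1+o(1))J$.

If $v\leq u_1$, then $R\geq0.01+\omega(v)(J-\mu)$, because $1+0.57\cdot0.95>1.54$. There are two subcases.

For $v\geq1000/\delta$, we have $J-\mu\geq0.998\max\{J,\,v+1/\delta\}$. Since $B-v\geq400$, it follows from (\ref{eq:ybound}) that
\[
\omega(v)(J-\mu)\geq1.007\,e^{-\gamma(B-v)}\big[J+\beta(B-v)\big]\geq y .
\]
For $v<1000/\delta$, the term $\omega(v)J$ covers the first term of (\ref{eq:ybound}). By (\ref{eq:Theta}),
\[
y-\omega(v)(J-\mu)\leq\omega(v)\mu+\beta(B+1)e^{-\gamma(B-v)}=O(Be^{-\gamma B})<0.01 .
\]

Thus $R\geq y$ in every case once $\delta B$ exceeds an absolute constant $L_0$. \hfill$\blacksquare$

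\end{document}
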